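# No-Regret Learning in Games with Shot Noise: Polylogarithmic Regret Beyond Multiplicative Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players in a variationally stable game can achieve constant regret when the variance of their feedback is proportional to the squared norm of the gradient. We ask how much more noise is compatible with near-constant regret. For monotone games in any fixed dimension, the frontier is *shot noise*, whose variance is proportional to the norm itself. If the $p$-th moment of the noise scales as the $\alpha$-th power of the gradient norm, an uncoupled method attains polylogarithmic regret, even dynamic regret, whenever $\alpha\ge1$. For $\alpha<1$ it attains the optimal rate $T^{(1-\alpha)/(p-\alpha)}$ up to logarithms. Variational stability is not enough: in dimension five, shot noise can force regret $\Omega(T^{1/9})$.

## 1 Introduction

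Learners who face one another in a fixed game can have much smaller regret than a learner who faces an adversary. Hsieh, Antonakopoulos, Cevher and Mertikopoulos [1] showed that this advantage can survive noisy feedback. Write $V$ for the joint gradient. Their optimistic methods have regret $O(\sqrt T)$ under bounded variance, and $O(1)$ under variance $O(\|V\|^2)$. They present this as a first estimate of how much uncertainty near-constant regret can tolerate.

A basic noise model lies between these two. Suppose a player learns a partial derivative by counting events, such as complaints or lost packets, that occur at a rate equal to its magnitude. The variance is then of order $\|V\|$. It vanishes at equilibrium, but so does the signal-to-noise ratio, and the guarantees of [1] treat it as additive. This raises the question:

> *How fast must the noise vanish at equilibrium for near-constant regret to be possible?*

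**Our contributions in the context of related work.**

1. For monotone games in fixed dimension, we find the minimax regret, up to logarithms, for every power law between additive and multiplicative noise. It is polylogarithmic exactly when the noise vanishes at least as fast as shot noise. This threshold persists when the variance is infinite.
2. The upper bound needs no communication, and it controls $\sum_t\|V(x_t)\|$, hence dynamic regret. Logarithmic dynamic regret was known for exact gradients [2]. Under additive noise, the last-iterate guarantees of [3] and [4] sum to $\tilde O(T^{6/7})$ and $O(T^{3/4})$. We obtain $\tilde O(\sqrt T)$.
3. We separate monotone from variationally stable games, which have the same regret rates under both noise models of [1].

| Variance $\Vert V\Vert^\alpha$ | Bound of [1] | Monotone, fixed dimension | Variationally stable, dimension 5 |
|---|---|---|---|
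| $\alpha=0$ | $\sqrt T$ | $\tilde\Theta(\sqrt T)$ | $\Omega(\sqrt T)$ |
| $0<\alpha<1$ | $\sqrt T$ | $\tilde\Theta(T^{\frac{1-\alpha}{2-\alpha}})$ | $\Omega(T^{\frac{8-7\alpha}{16-7\alpha}})$ |
| $\alpha=1$ | $\sqrt T$ | polylogarithmic | $\Omega(T^{1/9})$ |

Unlike the bounds of [1–4], ours contain a power of $\log T$ that grows linearly with the dimension. The method establishes what is attainable and is not meant for practical use.

## 2 Problem Setup

**Games and regret.** Player $i$ chooses $x^i\in\mathbb R^{d_i}$ and has a loss $\ell^i(x)$ that is convex in $x^i$. Put $d=\sum_i d_i$ and $V=(\nabla_{x^i}\ell^i)_i$. Norms are Euclidean, and $\Pi_Q$ denotes projection onto $Q$.

**Assumption 1.** $V$ is $1$-Lipschitz and has a zero in the unit ball.

Other known bounds reduce to these by rescaling.

**Assumption 2.** $V$ is monotone: $\langle V(x)-V(y),x-y\rangle\ge0$ for all $x,y$.

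*Variational stability* requires this inequality only when $V(y)=0$. The regret and dynamic regret of player $i$ are
$$\mathrm{Reg}^i_T=\max_{\|u\|\le1}\sum_{t\le T}[\ell^i(x_t)-\ell^i(u,x_t^{-i})],\qquad \mathrm{DReg}^i_T=\sum_{t\le T}\max_{\|u\|\le1}[\ell^i(x_t)-\ell^i(u,x_t^{-i})].$$
By convexity,
$$\mathrm{Reg}^i_T\le \mathrm{DReg}^i_T\le\sum_{t\le T}(1+\|x_t\|)\|V(x_t)\|.\tag{1}$$

**Feedback.** Each player sees only their own block of $g_t=V(x_t)+\xi_t$. Let $\mathbb E_t$ denote expectation given the past and $x_t$.

**Assumption 3.** For some $p\in(1,2]$, $\alpha\in[0,p]$ and $\sigma>0$,
$$\mathbb E_t\xi_t=0,\qquad \mathbb E_t\|\xi_t\|^p\le\sigma^p\big(\|V(x_t)\|^\alpha+\|V(x_t)\|^p\big).$$

Here $0^0=1$. The two models of [1] are covered by $p=2$ and $\alpha\in\{0,2\}$. The players know $d,p,\alpha,\sigma$ and a common numbering of the $d$ coordinates. They do not observe each other's actions.

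## 3 Shot noise: A test case and its difficulties

**Example.** The owner of coordinate $k$ receives $\operatorname{sign}(V^k)$ times a Poisson variable of mean $|V^k|$. Then $\mathbb E_t\|\xi_t\|^2=\|V(x_t)\|_1$, so $p=2$ and $\alpha=1$.

The analysis of [1] absorbs the variance into a negative drift of order $\|V\|^2$. Near equilibrium, this drift is too weak for the example.

On the other hand, resolving a gradient of size $v$ takes about $1/v$ rounds, so it costs $O(1)$ regret at every scale. It would therefore suffice to solve the game with polylogarithmically many measurements, each of a duration matched to the gradient being measured.

The obstacle is that players cannot see each other's gradients. In the common-interest game with loss $(x^1-x^2)^2+a(x^1-1)^2$ and tiny $a$, progress along the diagonal needs long measurements. A long measurement off the diagonal is very expensive. In a bilinear game, the player who suffers a large gradient cannot even reduce it unilaterally.

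## 4 Regret minimization with shot noise

**Leaders and followers.** In our method, one coordinate at a time removes its own gradient, while the others keep theirs unchanged. This *leader* tests each move at increasing precision. If a move is unsafe, the leader stays put. The *followers* then have nothing to correct, so they also stay put without being told.

**Readings.** Fix a target $\varepsilon_*\in(0,1]$. Let $B\ge200d$ be the least integer with
$$12d\log_2\big(8\sqrt d\,B^{8d}/\varepsilon_*\big)\le B,$$
so that $B=O_d(\log(2/\varepsilon_*))$. Put $\Lambda=B^{10d}$, and let $M$ be the least odd integer above $8\log(dB^{6d}/\varepsilon_*)$.

In **Read**$(\delta)$, everyone holds their action for $M$ blocks of
$$n(\delta)=\Big\lceil\big(8d\sigma^p\Lambda^2(1+\delta^{\alpha-p})\big)^{1/(p-1)}\Big\rceil$$
rounds. Each coordinate takes the median of its block averages. The reading is *accurate* if the resulting vector is within $\delta$ of $V(x)$. Only readings consume rounds.

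**Tasks.** Freeze the coordinates outside a set $A$. A *task of size $(L,\rho)$* is a monotone $L$-Lipschitz map $F:\mathbb R^A\to\mathbb R^A$ of the form $F^k(x)=V^k(x)+\psi^k(x^k)$, with $\psi^k$ known to the owner of $k$, such that
$$\langle F(x)-F(y),x-y\rangle\ge\tfrac L2\|x-y\|\,(\|x-y\|-\rho).\tag{2}$$
A reading of $V$ gives a reading of $F$ with the same error. To enforce (2), we use
$$\operatorname{wall}(G;z,r,L)=G+\tfrac L2\big(\mathrm{Id}-\Pi_{z+[-2r,2r]^A}\big).$$

**Solve**$(A,F,L,\rho,\varepsilon)$. For each level $e=L\rho,\,L\rho/2,\,L\rho/4,\dots$ with $e>\varepsilon$, run Clear$(k,e)$ for every $k\in A$ in turn.

**Clear**$(k,e)$. The leader is $k$ and the followers are $A\setminus\{k\}$. Set
$$\gamma=e/B,\quad \eta=e/B^6,\quad \tau=e/B^8,\quad r_s=7\rho\,2^{1-s},\quad \lambda_s=\gamma/r_s .$$
Let $G_0=F$, let $z_1$ be the current point, and let $S$ be the first $s$ with $\lambda_s\ge L$. Each stage $s=1,\dots,S$ has three steps.

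1. *Recentre.* Run Read$(\tau)$ at $z_s$. Let $f_s$ be the $k$-th entry of the reading of $G_{s-1}(z_s)$, and let $b_s$ be that reading with its $k$-th entry set to zero. Define
$$G_s=G_{s-1}-b_s+\lambda_s(\mathrm{Id}-z_s),\qquad H=\operatorname{wall}(G_s;z_s,r_s,L'),$$
where $L'=2L+4\lambda_s$. Put $\rho'=4\sqrt d\,r_s$ and $h=r_s/B^3$. The leader privately sets $n_0=0$ if $|f_s|\le\gamma/8$, and $n_0=B^3$ otherwise.

   In **Trial**$(n,\eta')$, all of $A$ returns to $z_s$, the leader moves by $-nh\operatorname{sign}f_s$, and the followers run Solve$(A\setminus\{k\},H^{-k},L',\rho',\eta')$.

2. *Scan.* Let $J$ be the least integer with $2^J\eta\ge L'\rho'$, and put $\eta_j=2^{J-j}\eta$. Perform sweeps $j=0,\dots,J$ as follows.
   - For $n=1,\dots,B^3$, run Trial$(n,\eta_j)$ if $n\le n_j$ and Trial$(0,\eta_j)$ otherwise. After each trial, run Read$(\eta_j)$.
   - An index $n\le n_j$ *passes* if its reading of $-\operatorname{sign}(f_s)H^k$ is at most $2B^4\eta_j$.
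   - The leader sets $n_{j+1}$ to the largest passing index minus one, or to $0$ if none passes.

3. *Commit.* Run Trial$(n_{J+1},\eta)$ and call the resulting point $z_{s+1}$.

The full method, **Relay**$(\varepsilon_*)$, starts at $0$, runs
$$\text{Solve}\big(\{1,\dots,d\},\ \operatorname{wall}(V;0,1,2),\ 2,\ 4\sqrt d,\ \varepsilon_*\big),$$
and then stays at the final point. The timetable of calls and readings is fixed in advance, and every other computation is coordinatewise. Relay is therefore uncoupled.

**The key estimate.** Part (b) below says that long measurements occur only where *all* gradients are small. Proofs are in the appendix.

**Lemma 1.** *Let $m=|A|$ and suppose $12d\log_2(B^{8m}L\rho/\varepsilon)\le B$. Then Solve performs at most $B^{6m}$ readings and trials, including recursive ones. Suppose also that $F$ is a task of size $(L,\rho)$, that initially $\|F\|\le L\rho$, and that all readings are accurate. Then:*

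*(a) Solve ends at a point where $\|F\|\le\varepsilon$.*

*(b) Every Read$(\delta)$ occurs at a point where $\max(\|F\|,\varepsilon)\le B^{9m}\delta$.*

*(c) If initially $\|F\|\le\varepsilon/B^2$, no coordinate moves.*

**Regret.** From now on, $\tilde O$ hides a factor $C(\log T)^{cd/(p-1)}$, where $c$ is absolute and $C$ depends only on $d,p,\sigma$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $T\ge2$. Let $\theta=\frac{1-\alpha}{p-\alpha}$ if $\alpha<1$, and $\theta=0$ otherwise. If all players run Relay$(T^{\theta-1})$, then for every player $i$,*
$$\mathbb E\sum_{t\le T}\|V(x_t)\|=\tilde O(T^\theta),\qquad \mathbb E\,\mathrm{DReg}^i_T=\tilde O(T^\theta).$$

In particular, multiplicative noise with only a $p$-th moment allows polylogarithmic regret for every $p>1$. Restarting with doubled horizons removes the need to know $T$.

A safeguard protects against arbitrary opponents. Player $i$ monitors
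$$\hat R_t=\sum_{s\le t}\langle g^i_s,x^i_s\rangle+\Big\|\sum_{s\le t}g^i_s\Big\|.$$
Once $\hat R_t>\sqrt T$, the player switches permanently to projected gradient descent on the unit ball with step $T^{-1/2}$.

**Proposition 1.** *Let $p=2$ and $\alpha\ge1$. Safeguarded Relay has expected regret $\tilde O(1)$ in self-play under Assumptions 1–3. It has expected regret $\tilde O((1+\Gamma^2)\sqrt T)$ against any convex losses with unbiased feedback satisfying $\mathbb E_t\|g^i_t\|^2\le\Gamma^2$.*

## 5 Lower bounds

Both bounds apply to randomized methods, even if the players pool their feedback. The first shows that the exponent of Theorem 1 is optimal.

**Proposition 2.** *Let $\alpha<p$. For every method and every $T$, some one-player instance with $d=1$ satisfies Assumptions 1–3 and has*
$$\mathbb E\,\mathrm{Reg}_T\ge c(p,\alpha,\sigma)\,T^{\frac{1-\alpha}{p-\alpha}}.$$

The second shows that Theorem 1 fails for the larger class studied in [1].

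**Theorem 2.** *Let $p=2$, $0\le\alpha<8/7$ and $\sigma>0$. For every method and every sufficiently large $T$, some variationally stable three-player instance with $d=5$ satisfies Assumptions 1 and 3 and has*
$$\mathbb E\,\mathrm{Reg}^3_T\ge c(\sigma)\,T^{\frac{8-7\alpha}{16-7\alpha}}.$$

Monotonicity is preserved when coordinates are frozen, whereas variational stability is not. The followers may therefore face a hard fixed-point problem, whose residual generates enough noise to conceal the leader's gradient. The construction uses the fact that Assumption 3 lets one player's noise depend on the joint gradient.

## 6 Trajectory analysis

Relay also brings the actual play to rest at a point with small gradient.

**Theorem 3.** *Under Assumptions 1–3, Relay$(\varepsilon_*)$ stops moving after at most*
$$C\,\varepsilon_*^{-\frac{p-\alpha}{p-1}}\big(\log(2/\varepsilon_*)\big)^{cd/(p-1)}$$
*rounds. With probability at least $1-\varepsilon_*$, its final point satisfies $\|V\|\le4\sqrt d\,\varepsilon_*$.*

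Under multiplicative noise, the number of rounds is thus polylogarithmic in $1/\varepsilon_*$, without strong monotonicity or an error bound.

## 7 Concluding remarks

For monotone games in fixed dimension, shot noise separates polynomial from polylogarithmic regret. We do not know whether the logarithms can be removed for $1\le\alpha<2$, or whether the dependence on $d$ can be made polynomial. The exact threshold for variationally stable games also remains open.

## Appendix

### A Further Related Work

The sequence $G_s$ adapts the recursive regularization of Allen-Zhu [5], applied to minimax problems by Chen and Luo [6]. Recursion over coordinates is classical in fixed-point computation [7]. Sampling at increasing precision is used in bandit convex optimization [8]. Median-of-means estimation [9] and switching safeguards [10] are standard. The new ingredient is the leader–follower scheme that gives Lemma 1(b) without communication.

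The lower bounds use rarely informative oracles, as in [11]. Theorem 2 also uses an imitation game [12] and the Sperner lower bound of [13].

### B Preliminary Lemmas

**Lemma 2.** *Let $G$ be monotone and $L/2$-Lipschitz, with a zero $q$ such that $\|q-z\|\le r$. Then $H=\operatorname{wall}(G;z,r,L)$ is monotone, is $L$-Lipschitz, and satisfies (2) with $\rho=4\sqrt d\,r$. Moreover, $\|G\|\le4\sqrt d\,\|H\|$ everywhere.*

*Proof.* The map $\mathrm{Id}-\Pi$ is monotone and $1$-Lipschitz, and the cube has diameter at most $4\sqrt d\,r$. This gives the first three claims.

For the last, put $P=y-\Pi y$. If $P^k\ne0$, then $y^k-q^k$ has the sign of $P^k$ and magnitude at least $|P^k|+r$. Hence
$$\langle H(y),y-q\rangle\ge\tfrac L2\|P\|(\|P\|+r).$$
Since $\|y-q\|\le3\sqrt d\,(\|P\|+r)$, we get $\frac L2\|P\|\le3\sqrt d\,\|H(y)\|$. Finally, $G(y)=H(y)-\frac L2P$. ∎

**Lemma 3.** *Let $H$ be a task of size $(L,\rho)$, and let $0<h\le\rho/2$. If $y'^k\ge y^k+h$, then*
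$$H^k(y)-H^k(y')\le\frac{2\rho}{h}\,\|H^{-k}(y)-H^{-k}(y')\|.$$

*Proof.* Write $a$ for the left side, $u$ for the norm on the right, and $D=\|y-y'\|$. Assume $a>0$. Then
$$\langle H(y')-H(y),y'-y\rangle\le uD-ah.$$
Monotonicity gives $a\le uD/h$, which suffices if $D\le2\rho$. Otherwise (2) gives $D/2\le D-\rho\le2u/L$, so $a\le LD\le4u\le 2\rho u/h$. ∎

**Lemma 4.** *If $G$ is monotone, $\lambda>0$ and $G(q')+\lambda(q'-z)=0$, then every $q$ satisfies $\|q'-z\|\le\|q-z\|+\|G(q)\|/\lambda$.*

*Proof.* Monotonicity between $q$ and $q'$ places $z-q'$ in the ball having $z-q$ and $G(q)/\lambda$ as opposite points. ∎

### C Proof of Lemma 1

We use induction on $m$. Put $\chi=L\rho/\varepsilon$. If $m=0$ or $\chi\le1$, Solve does nothing and the claims hold. Assume otherwise.

**Step 1: counting.** At every stage,
$$L'\rho'=8\sqrt d\,(Lr_s+2\gamma)\le72\sqrt d\,L\rho\le BL\rho.$$
Thus $L'\rho'/\eta\le B^7\chi$, and the recursive calls inherit the hypothesis on $B$.

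The number of levels, $S$ and $J+3$ are each at most $\log_2(B^8\chi)\le B/(12d)$. A stage has at most $B^4/12$ trials. The total number of readings and trials is therefore at most
$$\frac{B^2}{144}\Big(1+\frac{B^4}{12}\big(B^{6(m-1)}+2\big)\Big)\le B^{6m}.$$

**Step 2: the invariant.** Consider a call Clear$(k,e)$ with $\|F(z_1)\|\le2e$. The map $G_s$ is $\lambda_s$-strongly monotone and $(L+2\lambda_s)$-Lipschitz. Let $q_s$ be its zero. We claim that each stage starts with
$$\|q_s-z_s\|\le r_s,\qquad \|G_s^{-k}(z_s)\|\le\tau,\qquad |G_s^k(z_s)|\le2e+(s-1)\gamma,\tag{3}$$
and ends with
$$\|q_s-z_{s+1}\|\le r_s/4,\qquad \|G_s^{-k}(z_{s+1})\|\le\eta,\qquad |G_s^k(z_{s+1})|\le2e+s\gamma.\tag{4}$$
Note that $S\gamma\le e/(12d)$.

For $s=1$, the map $F-b_1$ is continuous, monotone and coercive, so it has a zero. Since $\|F(z_1)-b_1\|\le3e\le3L\rho$, condition (2) puts this zero within $7\rho=r_1$ of $z_1$. Lemma 4 gives the first part of (3). The other parts follow from the definition of $b_1$.

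If (4) holds at stage $s$, then $\|b_{s+1}\|\le2\eta$. Lemma 4, applied to $G_s-b_{s+1}$, gives
$$\|q_{s+1}-z_{s+1}\|\le r_s/4+2\eta/\lambda_{s+1}\le r_{s+1}.$$
The other parts of (3) at stage $s+1$ again follow by definition. It remains to derive (4) from (3).

**Step 3: the leader's gradient during a trial.** Drop the index $s$. By Lemma 2, $H$ is a task of size $(L',\rho')$. So is $H^{-k}$ with the leader frozen.

Each trial starts with $\|H^{-k}\|\le\tau+L'r\le L'\rho'$, so the induction hypothesis applies. Since $\tau=\eta/B^2$, part (c) shows that every Trial$(0,\cdot)$ remains at $z$.

If $|f|\le\gamma/8$, the whole stage remains at $z$. Then $\|G(z)\|\le\gamma/4$, and strong monotonicity gives (4). Otherwise, assume by symmetry that $f<-\gamma/8$. Then $H^k(z)<0$ and the leader moves upward.

Consider a trial with $1\le n\le n_j$ and $1\le j\le J+1$, where $j=J+1$ denotes the commit. Let $y$ be a point visited during it, and put $u=\|H^{-k}(y)\|$. The index $n_j+1$ passed in sweep $j-1$, at a point $y'$ with
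$$y'^k\ge y^k+h,\qquad \|H^{-k}(y')\|\le\eta_{j-1},\qquad H^k(y')\le(2B^4+1)\eta_{j-1}.$$
Apply Lemma 3 to $(z,y)$ and to $(y,y')$. As $2\rho'/h\le B^4$, we obtain
$$H^k(z)-B^4(u+\tau)\le H^k(y)\le B^4(u+4\eta_{j-1}).\tag{5}$$

In sweep $0$ the followers do not move, because $\eta_0\ge L'\rho'$. There, $|H^k(y)-H^k(z)|\le L'r\le\eta_0$. Consequently, throughout every trial with tolerance $\eta'$,
$$\|H(y)\|\le u+3e+B^4(u+8\eta').\tag{6}$$

**Step 4: the committed point.** Put $n^*=\lfloor(q^k-z^k)/h\rfloor\le B^3$. Since $H(q)=0$, Lemma 3 with $y'=q$ shows that every tested index $n\le n^*-1$ passes. By induction, $n_j\ge n^*-1-j$. The committed point $z'$ therefore satisfies
$$q^k-z'^k\le(J+3)h\le Bh,\qquad z'^k-q^k\le2r.$$
It also satisfies $\|H^{-k}(z')\|\le\eta$. Since $B^4\eta=\gamma/B$, inequality (5) gives
$$H^k(z)-2\gamma/B\le H^k(z')\le5\gamma/B.\tag{7}$$
This also holds when $n_{J+1}=0$, because then $z'=z$.

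Considering the two signs of $H^k(z')$ separately,
$$H^k(z')(z'^k-q^k)\le\max(10\gamma r/B,\ 4eBh)=10\gamma r/B.$$
With $D=\|z'-q\|$, strong monotonicity yields
$$(D/r)^2\le10/B+B^{-5}D/r.$$
As $B\ge200$, we get $D\le r/4$. Thus $z'$ lies inside the cube defining the wall, and $H(z')=G(z')$. Together with (7), this proves (4).

**Step 5: proof of (a).** Let $w$ be $F(z_1)$ with its $k$-th entry set to zero. Then
$$F(y)-w=G_s(y)+(b_1-w)+\sum_{j=2}^s b_j-\sum_{j=1}^s\lambda_j(y-z_j).$$
By (3) and (4), $\|z_{j+1}-z_j\|\le5r_j/4$, and hence $\|q_s-z_j\|\le5r_j/2$ for $j\le s$. We also have
$$\|y-q_s\|\le\|G_s(y)\|/\lambda_s,\qquad \sum_{j\le s}\lambda_j\le2\lambda_s,\qquad \|b_1-w\|\le\tau.$$
It follows that, for every $y$,
$$\|F(y)-w\|\le3\|G_s(y)\|+3s\gamma.\tag{8}$$

At the last stage, $\|G_S(z_{S+1})\|\le(L+2\lambda_S)r_S/4\le\gamma$. Therefore
$$\|F(z_{S+1})-w\|\le6S\gamma\le e/(2d).$$
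So Clear sets one entry of $F$ to zero and introduces a total error of at most $e/(2d)$. A level that starts with $\|F\|\le e$ thus has $\|F\|\le2e$ at the start of each Clear, and it ends with $\|F\|\le e/2$. This justifies the hypothesis of Step 2 and proves (a).

**Step 6: proof of (b).** By (4) and (8), a recentring reading occurs where $\|F\|\le15e\le B^9\tau$. Also $\varepsilon<e=B^8\tau$.

Every other Read$(\delta)$ occurs during or just after a trial, whose tolerance we call $\eta'$. By induction, $u$ and $\eta'$ are both at most $K:=B^{9(m-1)}\delta$. Since $e\le B^6K$, inequality (6) gives $\|H\|\le4B^6K$. Lemma 2 and (8) then give
$$\max(\|F\|,\varepsilon)\le12\sqrt d\,\|H\|+3e\le51\sqrt d\,B^6K\le B^{9m}\delta.$$

**Step 7: proof of (c).** As long as nobody has moved, $G^k_{s-1}(z_s)$ equals the initial value of $F^k$. Thus $|f_s|\le e/B^2+\tau\le\gamma/8$. By Step 3, nobody moves during that stage either. ∎

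### D Regret and Trajectory Analysis

**Proof of Theorems 1 and 3.** Each recursive call multiplies $\rho$ by at most $28\sqrt d\le B$, so each leader move has length at most $B^d$. There are at most $B^{6d}$ such moves, and every other move returns to an earlier point. Whatever the feedback, we therefore have
$$\|x_t\|\le B^{7d},\qquad \|V(x_t)\|\le2B^{7d}.\tag{9}$$

Lemma 2 shows that the top-level call satisfies the hypotheses of Lemma 1. The location of a reading depends only on earlier readings, and an accurate prefix can always be continued with exact ones. Hence, if all earlier readings were accurate, Lemmas 1(b) and 2 show that Read$(\delta)$ occurs with
$$\|V\|\le\Lambda\delta,\qquad \delta\ge\varepsilon_*/\Lambda.\tag{10}$$

The von Bahr–Esseen inequality [14] states that $\mathbb E|\sum_t Y_t|^p\le2\sum_t\mathbb E|Y_t|^p$ for real martingale differences and $1\le p\le2$. Under (10), a given coordinate of a block average therefore errs by more than $\delta/\sqrt d$ with conditional probability at most
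$$2d\sigma^p\Lambda^2(1+\delta^{\alpha-p})\,n(\delta)^{1-p}\le\tfrac14.$$
By the Azuma–Hoeffding inequality, the median errs with probability at most $\exp(-M/8)$. A union bound over the first inaccurate reading shows that all readings are accurate with probability at least $1-\varepsilon_*$. On that event, the final point has $\|V\|\le4\sqrt d\,\varepsilon_*$.

Put $\beta=(p-\alpha)/(p-1)$. Up to logarithmic factors, Read$(\delta)$ lasts $1+\delta^{-\beta}$ rounds. The timetable is deterministic and has at most $B^{6d}$ readings, all with $\delta\ge\varepsilon_*/\Lambda$. This proves Theorem 3.

Now take $\varepsilon_*=T^{\theta-1}$ and suppose all readings are accurate. A reading with $\delta\ge1$ contributes $\tilde O(1)$ to $\sum_t\|V(x_t)\|$, by (9). A reading with $\delta<1$ contributes $\tilde O(\delta^{1-\beta})$, by (10). The final holding period and the failure event each contribute $\tilde O(T\varepsilon_*)$ in expectation. Hence
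$$\mathbb E\sum_{t\le T}\|V(x_t)\|=\tilde O\big(1+\varepsilon_*^{1-\beta}+T\varepsilon_*\big).$$
If $\alpha\ge1$, then $\beta\le1$ and $\varepsilon_*=1/T$. Otherwise $\varepsilon_*=T^{-1/\beta}$. In both cases the bound is $\tilde O(T^\theta)$. Inequalities (1) and (9) complete the proof. ∎

**Proof of Proposition 1.** Put
$$N_t=\Big|\sum_{s\le t}\langle\xi^i_s,x^i_s\rangle\Big|+\Big\|\sum_{s\le t}\xi^i_s\Big\|.$$
The regret up to time $t$ is at most $\hat R_t+N_t$. The player's actions have norm at most $B^{7d}$ under any feedback. Isolating the round that triggers the switch gives
$$\mathrm{Reg}^i_T\le\sqrt T+\max_{t\le T}N_t+2\Gamma B^{7d}+R',\tag{11}$$
where $R'$ is the positive part of the regret after the switch.

By [15], projected gradient descent on the unit ball has linearized regret at most $2\sqrt T+\sum_t\|g^i_t\|^2/(2\sqrt T)$ against the observed gradients. Adding the noise terms, $R'$ has conditional mean $O((1+\Gamma^2)\sqrt T)$. Doob's inequality gives $\mathbb E\max_tN_t=\tilde O(\Gamma\sqrt T)$. This proves the adversarial bound.

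In self-play, all actions have norm $\tilde O(1)$, so we may take $\Gamma=\tilde O(1)$. Since $\alpha\ge1$, we also have $\mathbb E_t\|\xi_t\|^2\le\tilde O(1)\|V(x_t)\|$. Let $t_0$ be the first round in which any safeguard is triggered. Theorem 1 and Doob's inequality give, for every player,
$$\mathbb E\max_{t\le t_0\wedge T}\big(|\hat R_t|+N_t\big)=\tilde O(1).$$
By Markov's inequality, $\Pr(t_0\le T)=\tilde O(T^{-1/2})$. On that event, given the history through $t_0$, the right side of (11) has mean at most $\max_{t\le t_0}N_t+\tilde O(\sqrt T)$. The event therefore contributes $\tilde O(1)$ to the expected regret. Its complement contributes $\tilde O(1)$ by (1) and Theorem 1. ∎

### E Proofs of the Lower Bounds

Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and put $\phi(s)=\int_0^s\operatorname{clip}$.

**Proof of Proposition 2.** Set
$$\pi=\frac1{2T},\qquad a=\min\Big\{1,\ \big(\sigma^p\pi^{p-1}/2\big)^{1/(p-\alpha)}\Big\},$$
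and consider the losses $\ell_\pm(x)=a\phi(x\mp1)$. In each round, independently, return $V/\pi$ with probability $\pi$ and $0$ otherwise. Then
$$\mathbb E|\xi|^p\le2\pi^{1-p}|V|^p\le\sigma^p|V|^\alpha.$$
With probability at least $1/2$, no round is informative, and the play is the same under both losses. Both regrets are nonnegative and $\ell_++\ell_-\ge a$. One of the expected regrets is therefore at least $aT/4$. ∎

**Proof of Theorem 2.**

*Step 1: a hard field.* Let $v_1,v_2,v_3$ be planar unit vectors with sum zero. Divide the triangle $\Delta$ with vertices $mv_1,mv_2,mv_3$ regularly into $m^2$ cells. A Sperner colouring assigns colours $1,2,3$ to the grid vertices, with colour $j$ absent from the side opposite $mv_j$.

We use the following result of [13]. There is $c_0>0$ such that, for large $m$, every randomized algorithm making at most $c_0\sqrt m$ colour queries fails, on some Sperner colouring, to find a trichromatic cell with probability at least $1/3$.

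Given a colouring, put $W=v_j$ at vertices of colour $j$ and interpolate affinely on cells. Extend $W$ by $W(\zeta)=W(\Pi_\Delta\zeta)$. Then $\|W\|\le1$ and $W$ is $O(1)$-Lipschitz. The boundary rule gives
$$\langle W(\zeta),\zeta-\Pi_\Delta\zeta\rangle\ge0,\qquad\text{and hence}\qquad\langle W(\zeta),\zeta\rangle\ge-m.\tag{12}$$
Call $\zeta$ *special* if $\|W(\zeta)\|<1/2$. Special points lie inside trichromatic cells.

*Step 2: the game.* Fix a small absolute constant $\vartheta>0$. Let $m$ be the least integer with $T\le\vartheta m^{(16-7\alpha)/4}$, and set
$$\delta=m^{-7/4},\qquad \kappa=m^{-2},\qquad \omega=2m^{-1/2}.$$
The players choose $x\in\mathbb R^2$, $y\in\mathbb R^2$ and $u\in\mathbb R$. For a hidden $u^*\in[-1,1]$, define
$$s=\delta\min\{1,|u-u^*|/\omega\},\qquad Z=sW(y/s)+\frac{\bar y}{4m}.$$
Here $\bar y$ is the projection of $y$ onto the centred disc of radius $m\delta$, and $sW(y/s)$ means $0$ when $s=0$. The losses are
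$$\ell^1=\tfrac12\|x-y\|^2+\langle Z,x\rangle,\qquad \ell^2=\tfrac12\|x-y\|^2,\qquad \ell^3=\kappa\omega\,\phi\big((u-u^*)/\omega\big).$$
Each is convex in its owner's action, and
$$V=\big(x-y+Z,\ \ y-x,\ \ \kappa\operatorname{clip}((u-u^*)/\omega)\big).$$

Almost everywhere, $DW(\zeta)$ annihilates $\zeta-\Pi_\Delta\zeta$. So $sW(y/s)$ is $O(m)$-Lipschitz in $s$ and $O(1)$-Lipschitz in $y$. Since $m\delta/\omega\le1$ and $\kappa/\omega\le1$, the field $V$ is $O(1)$-Lipschitz.

Next, using (12) for the second inequality,
$$V^3\cdot(u-u^*)\ge2ms^2,\qquad \langle Z,y\rangle\ge-ms^2+\frac{\|\bar y\|^2}{4m},\qquad \tfrac12\|Z\|^2\le s^2+\frac{\|\bar y\|^2}{16m^2}.$$
Applying Young's inequality to $\langle Z,x-y\rangle$, we obtain
$$\langle V,(x,y,u-u^*)\rangle\ge\tfrac12\|x-y\|^2+\frac{\|\bar y\|^2}{8m}+(m-1)s^2 .$$
Thus $(0,0,u^*)$ is the only equilibrium, and the game is variationally stable.

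*Step 3: the feedback.* Suppose $s>0$ and $\zeta=y/s$ is not special. For some $a\in(0,1/(4m)]$,
$$Z/s=W(\zeta)+a(\zeta-\Pi_\Delta\zeta)+a\Pi_\Delta\zeta.$$
By (12), this gives $\|Z\|\ge s/4$.

In each round, draw independent Bernoulli variables $C_1,C_2$ with means $\pi_1=\delta^{2-\alpha}$ and $\pi_2=\pi_1/\sqrt m$. Return
$$g^1=x-y+ZC_1/\pi_1,\qquad g^2=y-x.$$
Return $g^3=V^3C_1/\pi_1$ if $s>0$ and $y/s$ is special, and $g^3=V^3C_2/\pi_2$ otherwise.

This feedback is unbiased. We have $\|Z\|\le\min(2\delta,\sqrt2\|V\|)$ and $|V^3|=m^{-1/4}s$. Hence
$$\|Z\|^2/\pi_1\le4\|Z\|^\alpha,\qquad |V^3|^2/\pi_1\le|V^3|^\alpha,$$
and, whenever $C_2$ is used,
$$|V^3|^2/\pi_2\le s^\alpha\le(4\|Z\|)^\alpha.$$
The variance is therefore $O(\|V\|^\alpha)$. Multiplying losses and feedback by a small constant depending on $\sigma$ enforces Assumptions 1 and 3.

*Step 4: the regret.* Define a *reference run* by replacing $s$ with $\delta$ and $g^3$ with $0$. It does not depend on $u^*$. Call a round *informative* if $C_1=1$. The expected number of informative rounds is $T\pi_1\le\vartheta\sqrt m$.

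The reference run can be simulated with three colour queries per informative round. Truncate this simulation at $c_0\sqrt m$ queries. By [13] and Markov's inequality, there is a colouring for which, with probability at least $1/3-3\vartheta/c_0$, no informative round has $y_t/\delta$ special. Fix this colouring.

Draw $u^*$ uniformly from $[-1,1]$. In the reference run:

- some round has $C_2=1$ with probability at most $\vartheta$;
- some informative round has $|u_t-u^*|<\omega$ with probability at most $2\vartheta$;
- more than half the rounds have $|u_t-u^*|\le1/100$ with probability at most $1/50$.

For small $\vartheta$, all four unfavourable events are avoided with probability at least $1/4$. In that case the true run, driven by the same randomness, coincides with the reference run. Player 3's regret is then at least
$$\frac T2\,\kappa\Big(\frac1{100}-\frac\omega2\Big)\ge\frac{\kappa T}{400}$$
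for large $T$. This player's regret is always nonnegative. Some fixed $u^*$ therefore gives expected regret $\Omega(\kappa T)=\Omega\big(T^{(8-7\alpha)/(16-7\alpha)}\big)$. ∎
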